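# Learning Exogenous MDPs with Arbitrary State Spaces by Replaying Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to control a system with known dynamics and an unknown disturbance law, when nothing is assumed about the state space. Consider horizon $H$, $A$ actions, rewards in $[0,1]$, and disturbances that depend on the past through one of $R$ observed regimes. States and disturbances may be continuous, and the dynamics need only be measurable. We first show that $\Theta(RH^3\log A/\varepsilon^2)$ disturbance trajectories are necessary and sufficient for expected suboptimality $\varepsilon$. The plug-in planner attains this rate, and it attains the minimax regret without exploration. For independent disturbances, we then show that learning the best adaptive policy has the same worst-case cost as learning the best fixed action sequence. Finally, for one i.i.d. stream of disturbances, the sample complexity is $\Theta(H^4\log A/\varepsilon^2)$, or $\Theta(\log A/((1-\gamma)^4\varepsilon^2))$ under discounting. These rates are tight up to absolute constants.

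***Keywords:*** Reinforcement learning, Exogenous inputs, Sample complexity, Plug-in planning, Resampling

***2020 Mathematics Subject Classification codes:*** 68Q32, 90C40, 62C20

## 1 Introduction

In inventory control, energy storage and online allocation, the effect of a decision is usually well understood. What is unknown is the law of an outside input, such as demand or price. Such a problem is called an exogenous Markov decision process (Exo-MDP). The usual approach is to feed resampled historical inputs through the known dynamics and optimize in the resulting simulator. This is known as sample average approximation or plug-in planning. Without decisions, it is the simulation step of the forward bootstrap for time series (Pan and Politis, 2016).

For a single decision among finitely many alternatives, the required sample size is logarithmic in their number (Kleywegt et al., 2002). Sequential decisions are harder to analyze. A policy may react arbitrarily to continuous observations, so the simulated values of policies do not converge uniformly, even with two actions.

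One line of work deals with this by restricting the disturbances. The guarantees of Wan et al. (2025) depend on the size or effective dimension of the disturbance space; see also Sinclair et al. (2023). For finite Markov inputs, Maran et al. (2026) obtain regret bounds whose leading terms involve only the number of exogenous states. Liang et al. (2026) show that exploration is unnecessary in tabular models and under linear function approximation. For product distributions, Guo et al. (2021) require either small supports or a monotonicity property.

A second line restricts the controlled system. It assumes finitely many controlled states (Pla et al., 2026), additive disturbances (Alharbi et al., 2024), finite-dimensional Lipschitz structure (Shapiro, 2006), or a policy class of bounded capacity (Ng and Jordan, 2000). The closest result without such restrictions is the sparse sampling theorem of Kearns et al. (2002). Its search tree has width of order $\varepsilon^{-2}(1-\gamma)^{-7}$, up to logarithms, on any state space. With independent disturbances, the nodes on one level can share their draws, so a polynomial bound is implicit in that analysis. To our knowledge, the minimax sample complexity on arbitrary state spaces has remained open.

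We determine it in this paper. The results are listed below for $\varepsilon$ up to a constant fraction of the range of the return.

| Data | Scale | Minimax sample size |
|---|---|---|
| Trajectories, $R$ regimes | rewards in $[0,1]$ | $RH^3\log A/\varepsilon^2$ |
| Trajectories, independent stages, admissible action sequences $\mathcal A$ | return in $[0,1]$ | $\log\lvert\mathcal A\rvert/\varepsilon^2$ |
| One i.i.d. stream | rewards in $[0,1]$ | $H^4\log A/\varepsilon^2$ |
| One i.i.d. stream, discount $\gamma\ge1/2$ | rewards in $[0,1]$ | $\log A/((1-\gamma)^4\varepsilon^2)$ |

The proofs never cover the states or the policies. We fix the disturbances on which the learned policy will be tested, and take a union bound only over the actions it can play against them. For Markov disturbances, we replace the test trajectory by a random tree with one node for each stage and regime.

Several ingredients have precedents. Separating the data of one stage from the later value estimates is standard in tabular problems (Yin et al., 2021). Jin et al. (2024) accumulate plug-in errors in a martingale across stages for the sale of a single item. Our quadratic potential is a form of the total variance argument of Azar et al. (2013), and our tree resembles the genealogies of particle methods (Del Moral, 2004).

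Section 2 describes the model. Section 3 presents the planner and the upper and lower bounds. Section 4 gives examples, and Section 5 lists remaining questions. Proofs are in the Appendix.

## 2 Exogenous Markov Decision Processes

We write $[k]=\{1,\dots,k\}$ and $\mu g=\int g\,d\mu$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1.** An Exo-MDP has a horizon $H$, actions $[A]$ with $A\ge2$, regimes $[R]$, a measurable state space, and a standard Borel disturbance space $\Xi$. It starts from a fixed state $s_1$ and regime $z_1$. At stage $h$, the agent sees the history $w_h=(a_{<h},\xi_{<h})$ and chooses $a_h$ from a nonempty admissible set $\mathbb A_h(w_h)\subseteq[A]$. Then
$$
\xi_h\sim\mu_{h,z_h},\qquad s_{h+1}=f_h(s_h,a_h,\xi_h),\qquad z_{h+1}=\zeta(\xi_h).
$$
The return is $u(a,\xi)=\sum_{h=1}^H r_h(s_h,a_h,\xi_h)$, and we set $u=0$ on inadmissible paths.

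Let $\mathcal A\subseteq[A]^H$ consist of the action sequences that are admissible for at least one disturbance sequence. A policy $\pi$ maps histories to admissible actions and has value $V^\pi=\mathbb E^\pi u$. Backward induction gives a deterministic optimal policy $\pi^*$, with value $V^*$.

**Remark 1 (Special cases).** The case $R=1$ is that of independent disturbances. Taking $\Xi=[R]$ and $\zeta$ the identity gives a finite exogenous Markov chain. In general, a disturbance carries the next regime together with any further information. A context that is revealed before acting is part of the previous disturbance.

**Remark 2 (Scale).** We normalize the return to $[0,1]$. When each reward lies in $[0,1]$, our error bounds should be multiplied by $H$, or by $(1-\gamma)^{-1}$ in the discounted case.

## 3 Planning with Replayed Disturbances

We work under three assumptions.

- **A1.** The maps $f_h,r_h,\zeta,\mathbb A_h$ are known and measurable, and $0\le u\le1$.
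- **A2.** Given the history and $a_h$, the law of $\xi_h$ is $\mu_{h,z_h}$. These laws are unknown and arbitrary.
- **A3.** The data $D$ consist of $n$ independent copies $(\xi^i_1,\dots,\xi^i_H)$ of the disturbance sequence, with regimes $z^i_h$.

Assumption A1 imposes no continuity or dimension bound. By A2, actions do not affect the disturbances, so the data in A3 may be collected under any policy. Throughout, $\mathbb E_D$ averages over the data, and $\mathbb E^\pi$ averages over a new run of the true system with the data held fixed.

> **Algorithm 1: The replay planner.**
>
> 1. Let $\hat\mu_{h,z}$ be the empirical distribution of the pool $\{\xi_h^i:z_h^i=z\}$. If the pool is empty, use a fixed point mass.
> 2. Set $\hat V_{H+1}=u$. For $h=H,\dots,1$, define
> $$\hat V_h(w_h)=\max_{a\in\mathbb A_h(w_h)}\int \hat V_{h+1}(w_h,a,x)\,\hat\mu_{h,z_h}(dx).$$
> 3. At history $w_h$, the policy $\hat\pi$ plays the smallest maximizer.

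The recursion is defined at every history, including those with disturbances never seen in the data. In other words, the planner simulates forward from wherever the real system has arrived.

For a history $w_h$ and an action $a_h$, abbreviate $\mu=\mu_{h,z_h}$, $\hat\mu=\hat\mu_{h,z_h}$ and $g=\hat V_{h+1}(w_h,a_h,\cdot)$. Given $\beta\in(0,1/2]$, define
$$
\varphi_\pm(y)=\pm y+\beta y^2,\qquad e_h^\pm=\varphi_\pm(\hat\mu g)-\mu(\varphi_\pm\circ g). \tag{1}
$$
The first lemma reduces the loss of $\hat\pi$ to these one-step errors.

**Lemma 3.1.** *Under A1 and A2, for any probability measures $\hat\mu_{h,z}$ used in Algorithm 1,*
$$
V^*-V^{\hat\pi}\le 2\beta V^*+\sum_{h=1}^H\mathbb E^{\hat\pi}e_h^++\sum_{h=1}^H\mathbb E^{\pi^*}e_h^-. \tag{2}
$$
*Moreover,*
$$
e_h^\pm\le 2\,|(\hat\mu-\mu)g|-\beta\operatorname{Var}_\mu(g). \tag{3}
$$

The negative variance term in (3) will absorb the sampling fluctuations. It appears at every stage, while its price $2\beta V^*$ is paid only once.

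### 3.1 Markov disturbances

Rare regimes have small pools, and a single test trajectory visits only some of the regimes. The next lemma arranges the test histories for all regimes in one small object. Put $p_h(z)=\mathbb P(z_h=z)$ and $\mathcal N=\{(h,z):h\le H,\ p_h(z)>0\}$.

**Lemma 3.2.** *Under A2, there is a random tree on $\mathcal N$, rooted at $(1,z_1)$, with the following properties. Each node on level $h\ge2$ has its parent on level $h-1$. Each edge is labelled by an element of $\Xi$. The labels on the path from the root to $(h,z)$ have the conditional law of $\xi_{<h}$ given $z_h=z$.*

A deterministic policy takes one action at each node. It can therefore behave in at most $A^{RH}$ ways on the tree, whatever the state space. This leads to our main bound.

**Theorem 3.3.** *Under A1 to A3, the replay planner satisfies*
$$
\mathbb E_D\big[V^*-V^{\hat\pi}\big]\le 24\sqrt{\frac{V^*RH\log(2eA)}{n}}.
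$$

Now suppose that the agent plays $K$ episodes and observes the disturbances in each. Summing Theorem 3.3 over $n=1,\dots,K-1$ gives the following.

**Corollary 3.4.** *Running Algorithm 1 in each episode on all earlier episodes has expected regret at most $1+48\sqrt{V^*RHK\log(2eA)}$.*

**Remark 3 (Compared to earlier regret bounds).** With rewards in $[0,1]$, the regret is $O(\sqrt{RH^3K\log A})$. For finite Markov inputs, the tabular bound of Liang et al. (2026) is $\tilde O(RH^2\sqrt K)$. Corollary 3.4 improves it by a factor $\sqrt{RH}$ and needs neither finitely many states nor linear structure.

### 3.2 Independent disturbances

When $R=1$, the quantity $H\log A$ can be replaced by $\log|\mathcal A|$, which may be much smaller. For this we need a one-step inequality that loses nothing per stage.

**Lemma 3.5.** *Let $g:\Xi\to[0,1]$ be fixed, and let $\hat\mu$ be the empirical distribution of $n\ge2$ independent draws from $\mu$. Then the errors in (1) satisfy $\mathbb E\exp(te^\pm)\le1$ for $0\le t\le\beta\lfloor n/2\rfloor/4$.*

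**Theorem 3.6.** *Under A1 to A3 with $R=1$, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
V^*-V^{\hat\pi}\le14\sqrt{\frac{V^*\log(2|\mathcal A|/\delta)}{n}}.
$$
*Also, $\mathbb E_D[V^*-V^{\hat\pi}]\le14\sqrt{V^*\log|\mathcal A|/n}$.*

**Remark 4 (The cost of adaptivity).** This is the classical rate for selecting one of $|\mathcal A|$ fixed plans. Here the benchmark is the best adaptive policy, and the horizon does not otherwise enter the bound.

### 3.3 A single stream of disturbances

Next, let all disturbances be i.i.d. with law $\mu$, and replace A3 by a sample of $N$ draws from $\mu$. We also consider the discounted problem. There the dynamics $f$, the reward $r\in[0,1]$ and the state-dependent admissible sets are the same at all stages, and the return is $(1-\gamma)\sum_{h\ge1}\gamma^{h-1}r(s_h,a_h,\xi_h)$ with $0<\gamma<1$.

**Theorem 3.7.**

*(i) For horizon $H\le N$, give each stage its own pool of $\lfloor N/H\rfloor$ draws. The replay planner then satisfies*
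$$\mathbb E_D[V^*-V^{\hat\pi}]\le20\sqrt{V^*H\log|\mathcal A|/N}.$$

*(ii) In the discounted problem, put $k_h=\frac N4(1-\sqrt\gamma)\gamma^{(h-1)/2}$. Give each stage with $k_h\ge1$ its own pool of $2\lceil k_h\rceil$ draws. Run the replay planner on these stages and act arbitrarily afterwards. This uses at most $N$ draws, and*
$$\mathbb E_D[V^*-V^{\hat\pi}]\le33\sqrt{\frac{\log A}{(1-\gamma)^2N}}.$$

In practice, the whole sample is often used at every stage. The continuation values then depend on the same draws that are used to average them. This version has the same leading term.

**Theorem 3.8.** *Let the horizon be $H$ and $N\ge2$. If Algorithm 1 uses the empirical distribution of all $N$ draws at every stage, then*
$$
\mathbb E_D[V^*-V^{\hat\pi}]\le C\left(\sqrt{\frac{H\log|\mathcal A|}{N}}+\frac{H^2\log|\mathcal A|\log N}{N}\right).
$$

**Remark 5 (Splitting can be strictly better).** Some second term is unavoidable in Theorem 3.8. Let $\mu$ be atomless and $2\le H\le N$, and put
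$$q=1-\prod_{i<H}(1-i/N)\ge1-e^{-H(H-1)/(2N)}.$$
Offer one choice at the first stage: a sure payment of $q/2$, or a payment of 1 if two of the $H$ disturbances coincide. The second option has true value 0 and simulated value $q$. The unsplit planner takes it and loses $q/2\ge c\min\{1,H^2/N\}$. The split planner loses $O(\sqrt{H/N})$.

### 3.4 Lower bounds

Theorems 3.3, 3.6 and 3.7 are optimal in the worst case, as is Corollary 3.4.

**Theorem 3.9.** *In each setting below, there is a system with finitely many states and disturbances with the following property. Every learning algorithm that receives $n$ samples has expected loss at least $c\min\{1,\sqrt{\Gamma/n}\}$ under some disturbance law.*

1. *Trajectory data, $R$ regimes, $H\ge2$: $\Gamma=RH\log A$.*
2. *Trajectory data, $R=1$, any prescribed $\mathcal A$ with $|\mathcal A|\ge2$: $\Gamma=\log|\mathcal A|$.*
3. *One i.i.d. stream, $H\ge2$: $\Gamma=H^2\log A$.*
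4. *One i.i.d. stream, discount $\gamma\ge1/2$: $\Gamma=\log A/(1-\gamma)^2$.*

*In settings 1 and 3, each reward lies in $[0,1/H]$. In setting 1, the minimax expected regret over $K$ episodes is at least $c\min\{K,\sqrt{RHK\log A}\}$.*

**Remark 6 (The fourth power).** For finitely many states, the familiar dependence on the effective horizon is cubic, up to logarithms; see Azar et al. (2013) and, for exogenous contexts, Pla et al. (2026). There is no conflict with setting 4, where the logarithm of the number of states is of order $\log A/(1-\gamma)$. Theorem 3.7 shows that no larger state space can cost more.

## 4 Examples

*Optimal stopping.* There are $H+1$ action sequences. By Theorem 3.6, $O(\log(H+1)/\varepsilon^2)$ trajectories suffice for any payoff in $[0,1]$ driven by independent inputs. The payoff may depend on the entire path.

*Online allocation.* Suppose that $m$ items are allocated to $B$ buyers who arrive in a fixed order with independent valuation functions, and that welfare lies in $[0,1]$. Then $|\mathcal A|\le(B+1)^m$. Hence $O(m\log(B+1)/\varepsilon^2)$ samples per buyer suffice to learn an $\varepsilon$-optimal online policy, with no restriction on the valuations.

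*Continuous actions.* Let the actions range over $[0,1]^d$, and suppose that $|u(a,\xi)-u(a',\xi)|\le\Lambda\max_h\|a_h-a'_h\|_\infty$. Rounding a policy to a grid of mesh $\varepsilon/(2\Lambda)$ loses at most $\varepsilon/2$. By Theorem 3.3, planning on that grid needs $O(RHd\log(2+\Lambda/\varepsilon)/\varepsilon^2)$ trajectories. No continuity in the disturbances is required.

*Generative models.* In a time-inhomogeneous tabular MDP with known rewards in $[0,1]$, let $\xi_h$ be a table with one sampled successor for each state and action. Theorem 3.6 shows that $O((H^3\log A+H^2\log(1/\delta))/\varepsilon^2)$ calls per stage, state and action suffice. The number of states does not appear, even in a logarithm.

## 5 Discussion

We have found the minimax sample complexity of Exo-MDPs on arbitrary state spaces, both for trajectory data and for a single i.i.d. stream. It is governed by the horizon and by the numbers of actions and regimes. Replaying the observed disturbances attains it.

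Three questions remain. First, our results concern data rather than computation, and evaluating Algorithm 1 can take time exponential in $H$. It would be useful to know which approximate planners keep the same guarantees. Second, for $\mathcal A=[A]^H$, Theorem 3.8 proves the unsplit planner optimal only when $N/\log^2N\ge H^4\log A$. We do not know whether it is optimal for smaller samples. Third, our regimes are observed, and hidden regimes would need a different argument.

## Appendix A: Proof

We use three elementary facts.

**(F1)** $\exp(y)\le1+y+y^2$ for $|y|\le1$.

**(F2)** Let $X$ be independent of $D$. Let $\ell_a(D,X)$, for $a$ in a finite set $\mathcal C$, be bounded and satisfy $\mathbb E_D\exp\ell_a(D,x)\le c_0$ for all $a,x$. Put $M(D)=\mathbb E_X\max_a\ell_a(D,X)$. By Jensen's inequality, $\mathbb E_D\exp M\le c_0|\mathcal C|$. Hence $\mathbb E_DM\le\log(c_0|\mathcal C|)$, and $M\le\log(c_0|\mathcal C|/\delta)$ with probability at least $1-\delta$.

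**(F3)** Let $b,V^*>0$ and $x\le V^*$, and put $\beta=\sqrt{b/(2V^*)}$. Suppose that $x\le2\beta V^*+b/\beta$ in case $\beta\le1/2$. Then $x\le\sqrt{8bV^*}$. Indeed, if $\beta>1/2$, then $V^*<2b$ and so $V^*\le\sqrt{2bV^*}$.

All the upper bounds are trivial if $V^*=0$ or $|\mathcal A|=1$, so we exclude these cases.

### A.1 Proof of Lemma 3.1

On $[0,1]$, the function $\varphi_-$ is nonincreasing, and both $\varphi_\pm$ are convex and 2-Lipschitz. Since $\mu(\varphi_\pm\circ g)=\varphi_\pm(\mu g)+\beta\operatorname{Var}_\mu(g)$, inequality (3) follows.

Along a run of $\hat\pi$ we have $\hat V_h(w_h)=\hat\mu g$. Therefore
$$
\varphi_+(\hat V_h(w_h))=e_h^++\mathbb E^{\hat\pi}\big[\varphi_+(\hat V_{h+1}(w_{h+1}))\mid w_h\big].
$$
Along a run of $\pi^*$ we have $\hat V_h(w_h)\ge\hat\mu g$, so the same relation holds for $\varphi_-$ with "$\le$". Telescoping gives
$$
\varphi_+(\hat V_1)=\mathbb E^{\hat\pi}\varphi_+(u)+\sum_h\mathbb E^{\hat\pi}e_h^+,\qquad
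\varphi_-(\hat V_1)\le\mathbb E^{\pi^*}\varphi_-(u)+\sum_h\mathbb E^{\pi^*}e_h^-.
$$
The left sides add up to $2\beta\hat V_1^2\ge0$. Also, $\mathbb E^\pi u^2\le V^\pi\le V^*$ for every $\pi$. Adding the two relations proves (2). ∎

### A.2 Proof of Lemma 3.2

Independently for each node $(h,z)$ with $h\ge2$, draw $(z',x)$ from the conditional law of $(z_{h-1},\xi_{h-1})$ given $z_h=z$. Join $(h,z)$ to the parent $(h-1,z')$ by an edge labelled $x$.

We check the law of the path by induction on $h$. The paths to level $h-1$ are independent of $(z',x)$. So, given $(z',x)$, the path to the parent has the law of $\xi_{<h-1}$ given $z_{h-1}=z'$. In the true process, A2 makes $\xi_{<h-1}$ independent of $(\xi_{h-1},z_h)$ given $z_{h-1}$. The two joint laws therefore agree. ∎

### A.3 Proof of Theorem 3.3

Let $n_{h,z}=|\{i:z_h^i=z\}|$ and $m_{h,z}=np_h(z)$ for $h\le H+1$. Sums over regimes are restricted to those of positive probability.

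*Step 1: passing to the tree.* Draw the tree $\mathcal T$ of Lemma 3.2 independently of $D$. An assignment $\alpha\in[A]^{\mathcal N}$ attaches a history to each node $(h,z)$. Its disturbances are the labels on the path from the root, and its actions are the values of $\alpha$ at the proper ancestors. Almost surely, the current regime of this history is $z$. Let $g_{h,z}$ and $e^\pm_{h,z}$ be the quantities in (1) for this history and the action $\alpha(h,z)$.

A deterministic policy $\pi$, which may depend on $D$, defines an assignment $\alpha^\pi$ from the root downward. By Lemma 3.2, the resulting history at $(h,z)$ has the law of $w_h$ under $\pi$ given $z_h=z$. Hence
$$
n\sum_h\mathbb E^\pi e_h^\pm=\mathbb E_{\mathcal T}\sum_{(h,z)}m_{h,z}\,e^\pm_{h,z}(\alpha^\pi)
\le\mathbb E_{\mathcal T}\max_\alpha\sum_{(h,z)}m_{h,z}\,e^\pm_{h,z}(\alpha). \tag{4}
$$

*Step 2: removing the random pool sizes.* Put
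$$
v_{h,z}=\operatorname{Var}_{\mu_{h,z}}(g_{h,z}),\qquad
S_{h,z}=\sum_{i:\,z_h^i=z}\big(g_{h,z}(\xi_h^i)-\mu_{h,z}g_{h,z}\big).
$$
If $n_{h,z}\ge m_{h,z}/2$, then $m_{h,z}|(\hat\mu_{h,z}-\mu_{h,z})g_{h,z}|\le2|S_{h,z}|$. Otherwise the same expression is at most $m_{h,z}$. With $\lambda=\beta/8$, inequality (3) gives
$$
m_{h,z}e^\pm_{h,z}\le\frac4\lambda\Big(\lambda|S_{h,z}|-2\lambda^2m_{h,z}v_{h,z}\Big)+2m_{h,z}\mathbf 1\{n_{h,z}<m_{h,z}/2\}. \tag{5}
$$
The last term does not depend on $\alpha$. Since $\operatorname{Var}(n_{h,z})\le m_{h,z}$, Chebyshev's inequality bounds its mean by 8.

*Step 3: a backward supermartingale.* Fix $\mathcal T$, $\alpha$ and signs $\sigma\in\{\pm1\}^{\mathcal N}$. Let $\mathcal G_h$ be generated by $(z_h^i,\xi_h^i,\dots,\xi_H^i)_{i\le n}$, and let $\mathcal G_{H+1}$ be generated by $(z_{H+1}^i)_{i\le n}$. These $\sigma$-fields decrease in $h$. Each $g_{h,z}$ is $\mathcal G_{h+1}$-measurable, since $\hat V_{h+1}$ uses only the later pools. Define
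$$
B_h=\sum_zm_{h,z}v_{h,z},\qquad
\chi_h=\sum_y\frac{(n_{h+1,y}-m_{h+1,y})^2}{m_{h+1,y}}.
$$
Both are $\mathcal G_{h+1}$-measurable, and $\mathbb E_D\chi_h\le R$. We claim that
$$
\mathbb E_D\Big[\exp\Big(\lambda\sum_z\sigma(h,z)S_{h,z}-2\lambda^2B_h-\chi_h\Big)\,\Big|\,\mathcal G_{h+1}\Big]\le1. \tag{6}
$$

Condition on $\mathcal G_{h+1}$, so that the functions
$$F(z,x)=\sigma(h,z)\big(g_{h,z}(x)-\mu_{h,z}g_{h,z}\big),\qquad G=\lambda F+\lambda^2F^2$$
are fixed. Note that $\sum_z\sigma(h,z)S_{h,z}=\sum_iF(z_h^i,\xi_h^i)$. Let $P$ be the unconditional law of $(z_h,\xi_h)$. Then
$$|F|\le1,\qquad PF=0,\qquad nPF^2=B_h,\qquad |G|\le2\lambda|F|.$$
Let $\bar G(y)$ be the mean of $G$ under $P$ given $\zeta(\xi_h)=y$.

By A2 and A3, the pairs $(z_h^i,\xi_h^i)$ are conditionally independent given $\mathcal G_{h+1}$. The $i$-th pair has law $P$ conditioned on $\zeta(\xi_h)=z_{h+1}^i$. By (F1), the conditional mean of $\exp(\lambda\sum_iF(z_h^i,\xi_h^i))$ is thus at most $\exp(\sum_yn_{h+1,y}\bar G(y))$. Moreover,
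$$
\sum_ym_{h+1,y}\bar G(y)=nPG=\lambda^2B_h,\qquad
\sum_ym_{h+1,y}\bar G(y)^2\le nPG^2\le4\lambda^2B_h.
$$
The Cauchy–Schwarz inequality now yields
$$
\sum_yn_{h+1,y}\bar G(y)\le\lambda^2B_h+2\lambda\sqrt{B_h\chi_h}\le2\lambda^2B_h+\chi_h,
$$
which proves (6). The exponential in (6) is $\mathcal G_h$-measurable. Conditioning successively on $\mathcal G_2,\dots,\mathcal G_{H+1}$ shows that the product of these exponentials over $h$ has mean at most 1.

*Step 4: conclusion.* Apply (F2) with $X=\mathcal T$ to the at most $(2A)^{RH}$ pairs $(\alpha,\sigma)$. Since $\chi_h$ does not depend on the pair,
$$
\mathbb E_D\mathbb E_{\mathcal T}\max_\alpha\sum_{(h,z)}\big(\lambda|S_{h,z}|-2\lambda^2m_{h,z}v_{h,z}\big)\le RH\log(2A)+RH.
$$
Combining this with (4) and (5), we get
$$
n\,\mathbb E_D\sum_h\mathbb E^\pi e_h^\pm\le\frac{32}\beta RH\log(2eA)+8RH\le\frac{36}\beta RH\log(2eA).
$$
We use this for $\hat\pi$ and for $\pi^*$ in (2). Fact (F3) with $b=72RH\log(2eA)/n$ completes the proof. ∎

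### A.4 Proof of Lemma 3.5

Write $\varphi=\varphi_\pm$, $v=\operatorname{Var}_\mu(g)$, $k=\lfloor n/2\rfloor$ and $\eta=t/k\le\beta/4$. For two independent draws $Z,Z'$, put
$$
U=\varphi\Big(\frac{g(Z)+g(Z')}2\Big)-\mu(\varphi\circ g).
$$
The average inside $\varphi$ has variance $v/2$, so $\mathbb EU=-\beta v/2$. Since $\varphi$ is 2-Lipschitz, $\operatorname{Var}(U)\le2v$ and $|U-\mathbb EU|\le2$. By (F1),
$$
\mathbb E\exp(\eta U)\le\exp(-\eta\beta v/2+2\eta^2v)\le1.
$$

We now use the averaging device of Hoeffding (1963). Each permutation of the sample defines $k$ disjoint consecutive pairs, and hence $k$ independent copies $U_1,\dots,U_k$ of $U$. The mean of the pair averages of $g$, over pairs and permutations, is $\hat\mu g$. By convexity of $\varphi$, the quantity $te^\pm$ is at most the mean over permutations of $\eta\sum_jU_j$. Convexity of the exponential gives $\mathbb E\exp(te^\pm)\le(\mathbb E\exp(\eta U))^k\le1$. ∎

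### A.5 Proof of Theorem 3.6

The case $n=1$ is trivial. For $n\ge2$, put $t=\beta\lfloor n/2\rfloor/4\ge\beta n/12$. Fix $a\in\mathcal A$ and $x\in\Xi^H$. Let $e_h^\pm(a,x)$ be the error at the history $(a_{<h},x_{<h})$ and action $a_h$.

The $H$ pools are independent, and the function $g$ at stage $h$ depends only on the later pools. Conditionally on those pools, Lemma 3.5 applies. Integrating out the pools in the order $1,\dots,H$ gives
$$
\mathbb E_D\exp\Big(t\sum_he_h^\pm(a,x)\Big)\le1. \tag{7}
$$

Let $X$ be the disturbance sequence of the new run. Every policy plays a member of $\mathcal A$ against $X$, so
$$\sum_h\mathbb E^\pi e_h^\pm\le\mathbb E_X\max_{a\in\mathcal A}\sum_he_h^\pm(a,X).$$
By (F2), with probability at least $1-\delta$, both sums in (2) are at most $\log(2|\mathcal A|/\delta)/t$. Apply (F3) with $b=24\log(2|\mathcal A|/\delta)/n$. The resulting choice of $\beta$ is nonrandom, and $\sqrt{192}<14$. The expectation form of (F2) gives the second claim in the same way. ∎

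### A.6 Proof of Theorem 3.7

Part (i) follows from Theorem 3.6, since $\lfloor N/H\rfloor\ge N/(2H)$.

For part (ii), the pools contain at most $4\sum_{h\ge1}k_h=N$ draws. Put $\kappa=\log A/((1-\gamma)^2N)$. We may assume $33\sqrt\kappa<1$. Since $1-\sqrt\gamma\ge(1-\gamma)/2$, we have $1/k_1\le12\kappa\le\sqrt\kappa<1$. Let $H$ be the last stage with $k_H\ge1$. Then $\gamma^H=(k_{H+1}/k_1)^2\le\sqrt\kappa$.

After subtracting past rewards and rescaling, Algorithm 1 becomes $\hat V_{H+1}=0$ and $\hat V_h(s)=\max_a\hat\mu_hg$, where
$$
g(x)=(1-\gamma)r(s,a,x)+\gamma\hat V_{h+1}(f(s,a,x))\in[0,1].
$$
Define $e_h^\pm$ by (1) with this $g$. Convexity gives
$$\varphi_\pm(g)\le(1-\gamma)(\pm r+\beta)+\gamma\varphi_\pm(\hat V_{h+1}).$$
We telescope as in A.1, using $\varphi_\pm(0)=0$. The stages after $H$ contribute at most $\gamma^H$ to the return, so
$$
V^*-V^{\hat\pi}\le\gamma^H+2\beta+\sum_{h\le H}\gamma^{h-1}\big(\mathbb E^{\hat\pi}e_h^++\mathbb E^{\pi^*}e_h^-\big). \tag{8}
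$$

Lemma 3.5 permits the coefficient $\beta k_h/4$ at stage $h$. Fix $j\ge1$, repeat the proof of (7) for the first $\min(j,H)$ stages, and apply (F2) to the at most $A^j$ action sequences. For either policy,
$$
\mathbb E_D\sum_{h\le\min(j,H)}k_h\,\mathbb E^\pi e_h^\pm\le\frac{4j\log A}\beta.
$$
Average this over a geometric variable $J$ with $\mathbb P(J\ge h)=\gamma^{(h-1)/2}$. We have $k_h\mathbb P(J\ge h)=k_1\gamma^{h-1}$ and $\mathbb EJ=1/(1-\sqrt\gamma)$. Hence
$$
\mathbb E_D\sum_{h\le H}\gamma^{h-1}\mathbb E^\pi e_h^\pm\le\frac{4\log A}{\beta k_1(1-\sqrt\gamma)}\le\frac{64\kappa}\beta.
$$
Taking $\beta=8\sqrt\kappa<1/2$ in (8) gives the bound $33\sqrt\kappa$. ∎

### A.7 Proof of Theorem 3.8

We use the following case of Theorem 4 of Bousquet et al. (2020). Let $Z_1,\dots,Z_N$ be independent. Suppose that functions $G_i(Z)$ satisfy $\mathbb E[G_i\mid Z_i]=0$ and $\mathbb E[G_i\mid(Z_j)_{j\ne i}]=0$. Suppose also that changing one $Z_j$ with $j\ne i$ changes $G_i$ by at most $\tau$. Then, for $p\ge2$,
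$$
\Big\|\sum_iG_i\Big\|_p\le12\sqrt2\,pN\tau\lceil\log_2N\rceil. \tag{9}
$$

Write $D=(Z_1,\dots,Z_N)$. By backward induction, replacing one draw changes $\hat V_h$ by at most $(H-h+1)/N$ at every history. Fix a stage, a history and an action. Decompose $g=\bar g+\tilde g$, where $\bar g(x)=\mathbb E_Dg(x)$, and put $\bar v=\operatorname{Var}_\mu(\bar g)$. Since $\bar v\le2\operatorname{Var}_\mu(g)+2\mu(\tilde g^2)$, inequality (3) gives
$$
e_h^\pm\le\Big(2|(\hat\mu-\mu)\bar g|-\frac\beta2\bar v\Big)+\beta\mu(\tilde g^2)+2|(\hat\mu-\mu)\tilde g|. \tag{10}
$$
We bound an exponential moment of each term.

For the first term, $\bar g$ is nonrandom. With $\lambda=\beta N/4$, fact (F1) gives
$$\mathbb E_D\exp\big(\lambda|(\hat\mu-\mu)\bar g|-\lambda^2\bar v/N\big)\le2.$$
The first term of (10) is $2/\lambda$ times this exponent.

For the second term, the bounded differences inequality gives $\mathbb P(|\tilde g(x)|\ge y)\le2\exp(-2Ny^2/H^2)$ for each $x$. Integrating the tail and applying Jensen's inequality in $x$, we get $\mathbb E_D\exp(N\mu(\tilde g^2)/H^2)\le3$.

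For the third term, put $\rho(x;D)=\tilde g(x)-\mu\tilde g$. This function has mean zero in $x$ for fixed $D$, and mean zero in $D$ for fixed $x$. Replacing one draw of $D$ changes it by at most $\tau=2H/N$. Let $D^{(i)}$ be $D$ with $Z_i$ replaced by an independent copy. Let $G_i$ be the mean of $\rho(Z_i;D^{(i)})$ over that copy. Then the $G_i$ satisfy the hypotheses of (9), and $|G_i-\rho(Z_i;D)|\le\tau$.

Since $(\hat\mu-\mu)\tilde g=N^{-1}\sum_i\rho(Z_i;D)$, it follows that $\|(\hat\mu-\mu)\tilde g\|_p\le pb$ for all integers $p\ge1$, where $b=70H\lceil\log_2N\rceil/N$. Expanding the exponential and using $p!\ge(p/e)^p$ gives
$$\mathbb E_D\exp\big(|(\hat\mu-\mu)\tilde g|/(2eb)\big)\le2.$$

Apply (F2) to each of the three terms at each stage, with $\mathcal C=\mathcal A$ and $X$ the disturbances of the new run. With $L=\log(3|\mathcal A|)$, Lemma 3.1 yields
$$
\mathbb E_D[V^*-V^{\hat\pi}]\le2\beta+2HL\Big(\frac8{\beta N}+\frac{\beta H^2}N+4eb\Big).
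$$
The choice $\beta=\min\{1/(2H),\sqrt{HL/N}\}$ proves the theorem. ∎

### A.8 Proof of Theorem 3.9

We use Assouad's method (Tsybakov, 2009, Chapter 2), with one family of laws for all four settings. Given an integer $d\ge1$ and $p\in(0,1]$, put $\kappa=\frac14\min\{1,\sqrt{d/(np)}\}$. For $\theta\in\{\pm1\}^d$, define a law on $\{0\}\cup([d]\times\{\pm1\})$ by
$$
\nu_\theta(0)=1-p,\qquad\nu_\theta(i,y)=\frac{p(1+\kappa y\theta_i)}{2d}.
$$
Call $(i,y)$ *fatal* for a guess $b\in\{\pm1\}^d$ if $y\ne b_i$. The probability of a fatal draw is
$$
q(b)=\frac{p(1-\kappa)}2+p\kappa\,\rho(b,\theta)\in[0,p],
$$
where $\rho(b,\theta)$ is the fraction of coordinates on which $b$ and $\theta$ differ.

Let $\theta$ be uniform. Suppose that $b$ is computed from at most $n+1/(2p)$ draws and independent randomness. Flipping one coordinate of $\theta$ changes the joint law of the draws by a Kullback–Leibler divergence of at most
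$$
\Big(n+\frac1{2p}\Big)\frac{p\kappa}d\log\frac{1+\kappa}{1-\kappa}\le\frac{3\kappa^2(np+1/2)}d\le\frac12.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So each coordinate is guessed wrongly with probability at least $1/4$, and $\mathbb E\rho(b,\theta)\ge1/4$.

In each setting, we build a system in which the actions encode such a guess and every guess is available. The expected return given $b$ will be $\psi(q(b))$, where $-p\psi'\ge1/22$ on $[0,p]$. The optimal guess is then $\theta$, and the loss averaged over $\theta$ is at least $\kappa/88$. It remains to build these systems with $d/p\ge c\Gamma$.

*Setting 1.* Put $m=\lfloor H/2\rfloor$, $d_0=\lfloor m\log_2A\rfloor$, $d=Rd_0$ and $p=1$. Split $[d]$ into $R$ blocks of size $d_0$. The first disturbance announces a uniform regime $J$, which persists through stage $m+1$. The actions $a_2,\dots,a_{m+1}$ encode a guess for block $J$ through a fixed surjection $[A]^m\to\{\pm1\}^{d_0}$.

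At stage $m+1$, the disturbance is drawn from $\nu_\theta$ conditioned on block $J$. Later disturbances are constant. Unless the draw at stage $m+1$ is fatal, the agent earns $1/H$ at each of the stages $m+1,\dots,H$.

One trajectory is equivalent to one draw from $\nu_\theta$. Given its random seed, a policy specifies a guess for every block, and hence a vector $b$. Here $\psi(q)=(1-m/H)(1-q)$, so $-p\psi'\ge1/2$.

For the regret bound, take $n=K$. The policy in each episode depends on fewer than $K$ trajectories, so each episode loses at least $\kappa/88$ on average over the same prior.

*Setting 2.* Put $d=\lfloor\log_2|\mathcal A|\rfloor$ and $p=1$, and encode $b$ by a surjection $\mathcal A\to\{\pm1\}^d$. All disturbances are constant except $\xi_H\sim\nu_\theta$. The return is 1 unless $\xi_H$ is fatal, and 0 otherwise. Thus $\psi(q)=1-q$.

*Setting 3.* Put $m=\lfloor H/2\rfloor$, $d=\lfloor m\log_2A\rfloor$ and $p=1/H$. All disturbances have law $\nu_\theta$. The state records the first $m$ actions, which encode $b$ and earn nothing. While choosing them, the agent sees fewer than $m\le1/(2p)$ additional draws.

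Afterwards, each non-fatal draw pays $1/H$, and the first fatal draw leads to an absorbing state with no reward. Hence $\psi(q)=H^{-1}\sum_{t=1}^{H-m}(1-q)^t$. For $q\le1/H$ and $t\le H$ we have $(1-q)^{t-1}\ge1/e$. Therefore
$$
-p\psi'(q)\ge\frac{(H-m)^2}{2eH^2}\ge\frac1{8e}>\frac1{22}.
$$

*Setting 4.* Use the system of setting 3 with unit rewards, $p=1-\gamma$, $m=\lfloor1/(2p)\rfloor$ and $d=\lfloor m\log_2A\rfloor$. Then $m\ge1/(4p)$ and $\gamma^m\ge1-mp\ge1/2$. Summing the geometric series, for $q\le p$ we get
$$
\psi(q)=\frac{\gamma^mp(1-q)}{p+\gamma q},\qquad
-p\psi'(q)=\frac{\gamma^mp^2}{(p+\gamma q)^2}\ge\frac18.
$$

In all four settings $d/p\ge c\Gamma$, which completes the proof. ∎
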